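\documentclass[11pt]{llncs}

\usepackage{amsmath, amssymb, cite}
\newcommand{\Q}{\operatorname{Q}}
\newcommand{\cl}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\modul}{\textsc{Modularity}}
\newcommand{\sat}{\textsc{Cubic Planar 1-in-3 Sat}}

\begin{document}

\title{Maximizing Modularity is hard on cubic planar graphs and in
  subdivided walls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Finding a clustering of maximum modularity is NP-hard in general, but
takes polynomial time on graphs of bounded treewidth. We show that the
decision version remains NP-complete on unweighted graphs that are
3-connected, cubic, bipartite and planar. It is also NP-complete on
every subgraph-closed class in which subdivided walls can be
constructed in polynomial time, however unevenly they are subdivided.
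Hence, on a class that is closed under topological minors or defined by
finitely many forbidden subgraphs, the problem is polynomial if
treewidth is bounded and NP-complete otherwise. For non-uniform
reductions, and assuming that satisfiability has no subexponential
circuits, we characterize all subgraph-closed classes on which it is
NP-hard.
\end{abstract}

\section{Introduction}

The \emph{modularity} index of Newman and Girvan~\cite{ng} is a standard
objective for dividing a network into communities. Brandes, Delling,
Gaertler, G\"orke, Hoefer, Nikoloski and Wagner~\cite{b06,b08} proved
that the associated decision problem is strongly NP-complete. Their
instances are built from large cliques, whereas many networks of
interest are sparse or nearly planar.

Their result has been extended in several ways. DasGupta and
Desai~\cite{dd} obtained APX-hardness on dense graphs, and
NP-completeness on $d$-regular graphs, $d\ge9$, for the variant with at
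most two clusters. Dinh, Li and Thai~\cite{dlt} excluded every
multiplicative approximation guarantee when weights or parallel edges
are allowed, while an additive error of $0.379$ can be
achieved~\cite{gm}. With edge weights, even trees are hard~\cite{dt}.
For unweighted graphs, Meeks and Skerman~\cite{ms} gave a polynomial
algorithm on every class of bounded treewidth and proved W[1]-hardness
in this parameter; see also Garvardt and Komusiewicz~\cite{gk}. We are
not aware of an earlier hardness result for unweighted planar graphs.

In this paper, we prove NP-completeness on 3-connected cubic bipartite
planar graphs, with no restriction on the number of clusters. The degree
bound is optimal unless P~=~NP. We then show that hard instances can be
found inside \emph{any} polynomial-size subdivision of a large wall.
Thus small treewidth is, in a sense made precise below, the only way for
a subgraph-closed class to escape NP-hardness. This sets modularity
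apart from problems such as \textsc{Max-Cut} or \textsc{Independent
Set}, which are easy on all bipartite graphs.

We build on several earlier ideas. The preference of modularity for
clusters of equal degree sum is used in~\cite{b06}, and Meeks and
Skerman~\cite{ms} exploit it to reduce from a problem of partitioning
into connected parts of equal size. Such partition problems were shown
to be hard on planar graphs by Dyer and Frieze~\cite{df}. Our variables
and clauses count modulo three, as do those in the tiling reduction of
Moore and Robson~\cite{mr}. Well-connected regular gadgets replace
vertices in~\cite{dd}. Hardness on arbitrary subgraph-closed classes of
large treewidth has been studied for other problems, for example by
Kreutzer and Tazari~\cite{kt} and by Amarilli and Monet~\cite{am}.

\section{Modularity}

All graphs are simple and unweighted. Let $G=(V,E)$ have $n$ vertices
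and $m\ge1$ edges, and put $\deg(X)=\sum_{v\in X}\deg(v)$ for
$X\subseteq V$. A \emph{clustering} $\cl$ is a partition of $V$ into
\emph{clusters}. An edge is \emph{cut} if its ends lie in different
clusters, and $\cut(\cl)$ counts these edges. The modularity of $\cl$ is
\begin{equation}\label{eq:q}
\Q(\cl)=1-\frac{\cut(\cl)}{m}-\sum_{C\in\cl}
\left(\frac{\deg(C)}{2m}\right)^2 .
\end{equation}
It is useful to detach the scale of the last term from $m$. For a
positive integer $r$ we define
\begin{equation}\label{eq:cost}
\cost_r(\cl)=\cut(\cl)+\frac1{4r^2}\sum_{C\in\cl}\deg(C)^2 ,
\end{equation}
so that $\Q(\cl)=1-\cost_r(\cl)/m$ if $m=r^2$.

Splitting a cluster into its connected components never increases the
cost. For a connected cluster $C$ let $z(C)=|E(G[C])|-|C|+1$ be its
cyclomatic number. If all clusters are connected, then
$\cut(\cl)=m-n+\sum_C(1-z(C))$, and completing the square gives
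\begin{equation}\label{eq:square}
\cost_r(\cl)=m-n+\frac{2m}{r}+\frac1{4r^2}\sum_{C\in\cl}
\Big[(\deg(C)-2r)^2-4r^2z(C)\Big].
\end{equation}
In a graph without short cycles, the ideal cluster is therefore a tree
of degree sum $2r$.

\section{NP-Completeness}

We study the following problem, which clearly belongs to NP.

\begin{problem}[\modul]
The input is a graph $G$ and a rational number $K$. Decide whether some
clustering $\cl$ of $G$ has $\Q(\cl)\ge K$.
\end{problem}

Our reductions start from a problem that Moore and Robson~\cite{mr}
proved NP-complete.

\begin{problem}[\sat]
The input is a cubic bipartite planar graph $H$ whose two sides consist
of $N$ \emph{variables} and $N$ \emph{clauses}. Decide whether the
variables can be set to true ($1$) or false ($0$) so that each clause has
exactly one true neighbor.
\end{problem}

In a solution, $N$ is three times the number of true variables. Also,
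$H$ has no bridge, because its edges split into three perfect matchings.
We need the instances to be connected.

\begin{lemma}\label{lem:conn}
\sat\ is NP-complete for connected $H$.
\end{lemma}
\begin{proof}
If the number of clauses in some component is not divisible by three, we
output this unsatisfiable component. Otherwise we merge components as
follows.

To \emph{splice} two connected instances at edges $xc$ and $x'c'$, where
$x,x'$ are variables, replace these edges by $xc'$ and $x'c$. The result
is connected, cubic, bipartite and planar. In any of its solutions, the
number of clauses of the first instance equals $3j-x+x'$, where $j$
counts the true variables of that instance. If this number of clauses is
divisible by three, then $x=x'$. The solutions are then exactly the
pairs of solutions that agree on $x$ and $x'$.

The hexagonal prism is the instance with clauses
$\{x_{i-1},x_i,x_{i+1}\}$, $i\in\mathbb Z_6$. It has solutions with
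$x_1=0$ and either value of $x_0$. Given two components, splice each
with its own prism at an edge of $x_0$. Then splice the two results at
edges of their copies of $x_1$. This adds twelve clauses, and the new
component is satisfiable if and only if both old ones are. Repeat until
one component remains.
\qed\end{proof}

From now on $H$ is connected and $3\mid N$. (If $3\nmid N$, our
reductions output a fixed admissible graph and the unattainable bound
$K=1$.) Let
\[ D=1300N,\qquad r=9u \quad\text{for an integer } u\ge10D . \]

We now describe the graphs that represent $H$. Subdivide every edge of
$H$ into a path, called a \emph{wire}, which we direct from the variable
to the clause. At distinct inner vertices of each wire attach at most
five pendant paths, called \emph{stubs}. The \emph{position} of a stub is
the number of wire edges before its attachment vertex plus the total
length of the earlier stubs on that wire. The \emph{load} of a wire is
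the number of edges in the wire and its stubs. The resulting graph $G$
is an \emph{$r$-encoding} of $H$ if the following conditions hold.
\begin{itemize}
\item[(E1)] Any two vertices of degree three have distance at least $4r$.
\item[(E2)] Every wire has load $\equiv4u \pmod r$.
\item[(E3)] Every wire has a distinguished stub, its \emph{valve}, of
  position $\equiv3u$ and length $\equiv6u\pmod r$.
\item[(E4)] Every other stub has length at most $5u$, and its position
  modulo $r$ lies in $[3u,4u]$.
\end{itemize}
Every encoding has $m-n=N$ and $m\equiv12Nu\equiv0\pmod r$. Lengthening
a valve by a multiple of $r$ gives another encoding. We define the
\emph{budget} of $G$ as
\[ \kappa=N+\frac{2m}r+\frac{D}{4r^2}. \]
The next two lemmas show that the budget can be met exactly when $H$ is
satisfiable.

\begin{lemma}\label{lem:yes}
If $H$ is satisfiable, then every $r$-encoding of $H$ has a clustering
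$\cl$ with $\cost_r(\cl)\le\kappa$.
\end{lemma}
\begin{proof}
We first partition the \emph{edges} into connected pieces of $r$ edges
each. From the free end of each valve take off paths of length $r$ until
$6u$ edges remain. This changes no position or load modulo $r$.

Consider a wire whose variable has value $y\in\{0,1\}$. List its edges in
order, inserting the edges of each stub when its attachment vertex is
reached. Break the list after every entry whose index is
$\equiv3uy\pmod r$. By (E3) and (E4) no break falls inside a stub, so
all blocks are connected. They have $r$ edges each, except for a last
block of $4u-3uy$ edges and, if $y=1$, a first block of $3u$ edges. The
three first blocks at a true variable form a piece with $9u=r$ edges.
The three last blocks at a clause form a piece with $4u+4u+u=r$ edges.
By (E1), each piece is a tree containing at most one vertex that has
degree three in $G$.

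Direct the stubs away from their wires. Assign each vertex of degree at
most two to the piece of its incoming edge. Assign each vertex of degree
three to a piece containing as many of its edges as possible. A piece
can lose only its own leaves, so the vertices assigned to it form a
connected cluster $C$. We compare $\deg(C)$ with $2r$, the sum of the
degrees within the piece.

A piece with no vertex of degree three in $G$ is a directed path. Its
first vertex contributes $-1$ to $\deg(C)-2r$. Its last vertex
contributes $+1$, or $0$ if it is one of the at most $15N$ leaves of
$G$. There are at most $17N$ vertices of degree three, and hence at most
$51N$ other pieces. In each of these, the vertex of degree three
contributes at most $2$ in absolute value, and at most three further
vertices contribute at most $1$ each. Thus
\[ \sum_{C}(\deg(C)-2r)^2\le15N+25\cdot51N\le D, \]
and Eq.~\eqref{eq:square} gives the claim.
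\qed\end{proof}

For the converse, the valves limit how much a cluster can take from the
variable side of a wire. This leaves only two states for each variable.

\begin{lemma}\label{lem:no}
If an $r$-encoding of $H$ has a clustering $\cl$ with
$\cost_r(\cl)\le\kappa$, then $H$ is satisfiable.
\end{lemma}
\begin{proof}
We may assume that all clusters are connected. Call a path a
\emph{thread} if its ends have degree three and its inner vertices have
degree two. Every cycle is a union of threads. Deleting one edge from
each thread contained in $G[C]$ therefore leaves a forest, so $G[C]$
contains at least $z=z(C)$ threads. By (E1), $\deg(C)\ge8rz$. If
$z\ge1$, the term of $C$ in Eq.~\eqref{eq:square} is at least
$((8z-2)^2-4z)r^2\ge32r^2>D$. So all terms are nonnegative, and their
sum is at most $D$. It follows that every cluster induces a tree and,
since degree sums are integers, that
\begin{equation}\label{eq:dev}
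\sum_{C\in\cl}|\deg(C)-2r|\le D .
\end{equation}

For an edge $vw$ inside a cluster $C$, let $\beta(v,w)$ be the degree
sum (in $G$) of the component of $G[C]-vw$ that contains $v$. For a cut
edge let $\beta(v,w)=0$. We write $\pm\delta$ for an error of absolute
value at most $\delta$. We claim that if at most three edges leave
$X\subseteq V$, then
\begin{equation}\label{eq:flow}
\sum_{vw\in E,\ v\in X,\ w\notin X}\beta(v,w)\equiv\deg(X)\pm2D
\pmod{18u}.
\end{equation}
Indeed, let $Y$ be a component of $G[C\cap X]$, and suppose that $k_Y$
edges $vw$ of $G[C]$ leave $Y$. All of them leave $X$. Summing over
these edges, we have $\deg(C)=\deg(Y)+\sum(\deg(C)-\beta(v,w))$, that is,
\[ \sum\beta(v,w)-\deg(Y)=(k_Y-1)\deg(C). \]
Add these equations for all $C$ and $Y$. The coefficient of $\deg(C)$ on
the right is $-1$ if $C\subseteq X$. Otherwise it lies between $0$ and
$2$, because each $k_Y$ is positive and their sum is at most three. Now
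Eq.~\eqref{eq:flow} follows from Eq.~\eqref{eq:dev} and $2r=18u$.

Consider a valve attached at $w$. Let $w'$ be the neighbor of $w$ on the
valve, and let $w^-$ and $w^+$ be its predecessor and successor on the
wire. Put $p=\beta(w^-,w)$ and $q=\beta(w^+,w)$. The cluster of $w$ has
degree sum
\[ p+q+\beta(w',w)+3=18u\pm D. \]
The valve without $w$ has degree sum $\equiv12u-1\pmod{18u}$. Since
$0\le\beta(w',w)\le18u+D$, Eq.~\eqref{eq:flow} gives
$\beta(w',w)=12u\pm(2D+1)$. Hence on every wire
\begin{equation}\label{eq:valve}
p,q\ge0,\qquad p+q=6u\pm4D .
\end{equation}

Delete the attachment vertices of all valves, and let $X$ be the
component containing a given variable. By (E3),
$\deg(X)\equiv2\cdot3\cdot3u-3\equiv-3\pmod{18u}$. So the three wires of
the variable satisfy $p_1+p_2+p_3\equiv\pm3D\pmod{18u}$. If
$p_1+p_2+p_3\le3D$, set the variable to $y=1$. Otherwise the sum is at
least $18u-3D$, so Eq.~\eqref{eq:valve} forces $p_i\ge6u-11D$ for all
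$i$, and we set $y=0$. In both cases Eq.~\eqref{eq:valve} yields
\[ q_i=6uy\pm15D\qquad(i=1,2,3). \]

Finally, let $X$ be the component containing a clause with $j$ true
neighbors. By (E2) and (E3),
$\deg(X)\equiv2\cdot3\cdot4u-3\equiv6u-3\pmod{18u}$. The left side of
Eq.~\eqref{eq:flow} is the sum of the values $q$ on the three wires of
the clause. Therefore $6uj\equiv6u\pm48D\pmod{18u}$. As $6u\ge60D$ and
$0\le j\le3$, we conclude that $j=1$.
\qed\end{proof}

To obtain cubic graphs, we replace each vertex of an encoding $G$ by a
gadget whose size is exactly proportional to its degree.

For a vertex of degree $d$ let $P=4d$. Draw seven concentric cycles,
called \emph{rings}, with ring $1$ outermost. Ring $i$ has the vertices
$(i,j)$, $j\in\mathbb Z_{5P}$, in clockwise order. For $1\le i\le6$ add
a \emph{spoke} from $(i,j)$ to $(i+1,j)$ if $i$ is odd and
$j\equiv0,1\pmod5$, or if $i$ is even and $j\equiv2,3,4\pmod 5$. Then
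suppress the vertices with $j\equiv2,4$ on ring $1$ and those with
$j\equiv0,1$ on ring $7$, all of which have degree two. The resulting
\emph{gadget} has $31P=124d$ vertices. All have degree three, except for
the $P$ \emph{ports} $(1,5k+3)$.

Divide the ports into $d$ bundles of four consecutive ports. Assign the
bundles to the edges at the vertex, in the order given by a plane
embedding of $G$. For each edge of $G$ and $i=1,\dots,4$, join the $i$th
port of one of its bundles to the $(5-i)$th port of the other, counting
clockwise. This gives a cubic planar graph $G'$ with $m'=372m$ edges, in
which the gadget of $v$ has degree sum $372\deg(v)\le1116$.

\begin{lemma}\label{lem:shape}
The graph $G'$ is bipartite and 3-connected.
\end{lemma}
\begin{proof}
Before the suppression, the parity of $i+j$ properly colors a gadget.
The suppression shortens certain paths by two, so the gadget remains
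bipartite. Consecutive ports are joined by paths of length three. We can
thus color every gadget so that the first and third port of each bundle
are black and the other two are white. Edges between gadgets then join
opposite colors.

In a cubic graph, vertex and edge connectivity agree. Suppose that some
nontrivial cut has at most two edges. Adjacent rings are joined by at
least four edges, so the cut splits a ring. It then divides this ring
into two arcs and contains no further edge. In particular, vertices of
this ring with edges to the same other ring lie on the same side. This
excludes ring $7$. On rings $2$ to $6$ it would force $2P$ cut edges. On
ring $1$, one arc would consist of ports only, and hence of a single
port. But the four ports of a bundle lie on the same side, a
contradiction.
\qed\end{proof}

\begin{lemma}\label{lem:nosplit}
Let $r\ge10^7$. If a maximum modularity clustering of $G'$ has
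modularity at least $1-1/r$, then it splits no gadget.
\end{lemma}
\begin{proof}
From the port $(1,5k+3)$ two paths lead to ring $7$. One starts with
$(1,5k+1)$ and zigzags in columns $5k+1$ and $5k+2$. The other starts
with $(1,5k+5)$ and zigzags in columns $5k+5$ and $5k+4$. These $2P$
paths are edge-disjoint, and each meets every ring.

Suppose that the gadget is split, so that $s\ge1$ of its edges are cut.
If some ring lies within a cluster $C$, the paths show that at most
$s/2$ ports lie outside $C$. Otherwise $s\ge14>P$, and we let $C$ be any
cluster. In both cases fewer than $s$ ports lie outside $C$. Moving the
whole gadget into $C$ therefore saves at least one cut edge.

By Eq.~\eqref{eq:q}, $\deg(C)\le2m'/\sqrt r$. The move increases the sum
of squared cluster degrees, divided by $4m'$, by at most
\[ \frac{2\cdot1116\deg(C)+1116^2}{4m'}\le
\frac{1116}{\sqrt r}+\frac{1116^2}{4r}<1 . \]
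So the modularity increases, contrary to optimality.
\qed\end{proof}

These lemmas give our first main result.

\begin{theorem}\label{thm:cubic}
\modul\ is strongly NP-complete on 3-connected cubic bipartite planar
graphs.
\end{theorem}
\begin{proof}
Given $H$, let $u=10^7N$. Give each wire a single stub, a valve of
length $6u$, with $4r+3u$ wire edges before it and $4r+4u$ after it.
This is an $r$-encoding with $255Nu$ edges. Lengthen one valve by a
multiple of $r$ to obtain an encoding $G$ with $m=93r^2$. We output $G'$
and $K=1-4\kappa/m'$. The size of $G'$ and the numerator and denominator
of $K$ are polynomial in $N$, and Lemma~\ref{lem:shape} applies.

The clusterings $\cl'$ of $G'$ that split no gadget correspond to the
clusterings $\cl$ of $G$, and
\[ m'\big(1-\Q(\cl')\big)
=4\cut(\cl)+\frac{372^2}{4\cdot372\,m}\sum_{C\in\cl}\deg(C)^2
=4\cost_r(\cl). \]
Since $\kappa\le187r$, we have $K\ge1-1/r$. By Lemma~\ref{lem:nosplit},
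$G'$ has a clustering of modularity at least $K$ if and only if $G$ has
one of cost at most $\kappa$. Lemmas~\ref{lem:conn}--\ref{lem:no}
complete the proof.
\qed\end{proof}

So far we were free to choose all path lengths. We now look for an
encoding inside a graph whose path lengths are chosen by an adversary.

For $t\ge2$, the \emph{wall} $W_t$ arises from the grid with $t$ rows and
$2t$ columns by keeping the edge from $(i,j)$ to $(i+1,j)$ only if $i+j$
is even, and then deleting the two vertices of degree one. It is planar,
2-connected and \emph{subcubic}, i.e., of maximum degree at most three.
Contracting the edges from $(i,2j-1)$ to $(i,2j)$ gives the $t\times t$
grid. A subdivision of a graph is always given together with the paths
that represent its edges. Recall that a minor model of a subcubic graph
can be pruned to a subdivision of that graph.

Let $J=10^8N$. We construct a \emph{frame} $F$ by subdividing each edge
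of $H$ with $4J^2+1$ vertices, called \emph{sites}, and attaching a
pendant edge to each site. In order from the variable, the sites of an
edge form two \emph{groups} of $J^2$ sites, one \emph{valve site}, and
two more groups of $J^2$ sites. The frame is connected, planar and
subcubic, and its only bridges are the pendant edges. Let $f=|V(F)|\ge J$.
We call a subdivision of $F$ \emph{balanced} if, for some integer
$L\ge f^{40}$, all edges become paths of length at least $L$, and all
non-pendant edges become paths of length at most $L^{5/4}$.

\begin{lemma}\label{lem:balanced}
For every fixed $c$ one can compute from $f$ a number $t=f^{O(1)}$ with
the following property. In every subdivision of $W_t$ with at most $t^c$
vertices, a balanced subdivision of $F$ can be found in polynomial time.
\end{lemma}
\begin{proof}
A connected planar graph with $f$ vertices and maximum degree at most
four can be drawn, in polynomial time, in a grid of side $O(f)$ with its
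edges as internally disjoint grid paths~\cite{bk}. Take such a drawing
of $F$ and magnify it by $10s$, where $s\ge2$. On each edge of $F$
choose one magnified unit segment. Attach a copy of $W_s$ to it by
identifying the first row of the wall with a subpath of the middle fifth
of the segment. These copies are disjoint and meet the drawing only in
their first rows. The result is a subcubic subgraph of the grid of side
$Afs$, for an absolute integer constant $A\ge2$. Hence, in any
subdivision of $W_{Afs}$, we can find a subdivision of $F$ in which each
edge runs along the first row of its own subdivided $W_s$.

Define
\[ t_k=2f^{40}(Af)^k,\qquad \lambda_k=\big(f^{40}\big)^{(6/5)^k}. \]
We show by induction on $k$ that in any subdivision of $W_{t_k}$ we can
find either a balanced subdivision of $F$ or a cycle of length at least
$2\lambda_k$. For $k=0$ the outer cycle is long enough.

For the step to $k+1$, use the construction above with $s=t_k$, and
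apply the induction hypothesis to each of the smaller walls. We are done
unless each returns a cycle of length at least $2\lambda_k$. In each
smaller wall, 2-connectivity gives two disjoint paths from the ends of
the first row to the cycle, meeting it only in their last vertices.
Reroute the corresponding edge of $F$ along these paths and the longer
arc between them. In the resulting subdivision of $F$, the shortest path
that represents an edge has length $L\ge\lambda_k\ge f^{40}$. If the
subdivision is not balanced, some non-pendant edge has become a path of
length greater than
\[ L^{5/4}\ge\lambda_k^{1/20}\lambda_{k+1}\ge2\lambda_{k+1}. \]
This path lies on a cycle, which completes the induction.

We have $t_k\le\lambda_0^{A(k+1)}$. Choose a constant $k$ with
$(6/5)^k\ge cA(k+1)$, and let $t=t_k$. Then $2\lambda_k>t^c$, so the
long cycle cannot exist. The recursion has constant depth and takes
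polynomial time.
\qed\end{proof}

The wires of a balanced subdivision need not have the right lengths
modulo $r$. Stubs can correct this, but (E4) allows them only at certain
positions. We therefore choose $r$ so that the sites of every group are
well spread modulo $r$. With $e(x)=\exp(2\pi\mathrm{i}x)$, we use two
classical estimates.
\begin{itemize}
\item The \emph{Kusmin--Landau inequality} (see~\cite{mor}). If $g'$ is
  monotone and $0<\lambda\le|g'|\le1/2$ on an interval, then the sum of
  $e(g(x))$ over the integers $x$ of the interval has absolute value at
  most $1/\lambda$.
\item The \emph{Erd\H os--Tur\'an inequality}~\cite[Ch.~1]{mon}. For
  $\theta_1,\dots,\theta_J\in\mathbb R/\mathbb Z$ and any integer
  $k\ge1$, the number of $\theta_j$ in an arc of length $\alpha$ differs
  from $\alpha J$ by at most
  \[ \frac J{k+1}+3\sum_{h=1}^k\frac1h\Big|\sum_{j=1}^Je(h\theta_j)\Big|. \]
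\end{itemize}

\begin{lemma}\label{lem:tune}
Given a balanced subdivision of $F$, one can find in polynomial time a
number $r$ and a subgraph that is an $r$-encoding of $H$ with exactly
$r^2$ edges.
\end{lemma}
\begin{proof}
We use the subdivided edges of $H$ as wires. Let $M$ be their total
length and $R=\sqrt M$. Then $L\le M\le2fL^{5/4}$, and so
$L/R\ge L^{3/8}/\sqrt{2f}\ge f^{14}$. Let $I$ be the set of integers $u$
with
\[ R+15N\le 9u\le R+\frac L{3R}. \]
We have $|I|\ge L/(30R)$. For $u\in I$ and $r=9u$,
\begin{equation}\label{eq:window}
R\le r\le2R,\qquad 4r\le L,\qquad u\ge10D,\qquad 15Nr\le r^2-M\le L ,
\end{equation}
where the last two inequalities follow from $r^2-M=(r-R)(r+R)$.

Call $u\in I$ \emph{good} if, for every group and every integer $\sigma$,
the group has a site whose distance $p$ from the start of its wire
satisfies $(p+\sigma)\bmod r\in[3u,4u]$. We show that a good $u$ exists.

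Each group contains $J$ consecutive sites whose distances
$p_1<\dots<p_J$ satisfy $p_J-p_1\le M/J$. For $1\le h\le17$ put
$S_h(u)=\sum_je(hp_j/(9u))$. Let $d=p_j-p_i$ with $i<j$, so that
$L\le d\le M/J$. On the real interval spanned by $I$, the function
$g(x)=hd/(9x)$ has a monotone derivative, and
\[ \frac LM\le\frac{9hd}{4M}\le|g'(x)|\le\frac{9hd}M\le\frac12 . \]
By the Kusmin--Landau inequality,
\[ \frac1{|I|}\Big|\sum_{u\in I}e(g(u))\Big|\le\frac{30M^{3/2}}{L^2}
\le\frac{30(2f)^{3/2}}{L^{1/8}}\le\frac1J . \]
Expanding the square, we see that the mean of $|S_h(u)|^2$ over $I$ is
at most $2J$. By Markov's inequality, $|S_h(u)|\ge J/216$ holds for at
most a fraction $2\cdot216^2/J$ of $I$. There are $12N$ groups, and
$12N\cdot17\cdot2\cdot216^2<J$. So some $u\in I$ satisfies
$|S_h(u)|<J/216$ for all groups and all $h\le17$. For this $u$ and
$k=17$, the Erd\H os--Tur\'an bound is less than $J/18+12J/216=J/9$.
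Every arc of length $1/9$ thus contains one of the points $p_j/r$, and
$u$ is good. We find a good $u$ by trying all $u\in I$ and all
$0\le\sigma<r$.

We now choose the stubs of a wire, as initial parts of the subdivided
pendant edges. Let $\delta\in\{0,\dots,r-1\}$ be the amount that must be
added to the distance of the valve site to make it $\equiv3u\pmod r$.
Write $\delta=a_1+a_2$ with integers $0\le a_1,a_2\le5u$. Since $u$ is
good, we can place a stub of length $a_1$ in the first group, and then
one of length $a_2$ in the second, at positions that obey (E4). Stubs of
length zero are omitted. At the valve site we place a stub of length
$6u$. In the same way as before, two stubs in the last two groups make
the load $\equiv4u\pmod r$.

When all wires are treated, the number of edges is a multiple of $r$ and
at most $M+15Nr\le r^2$. We lengthen one valve by a multiple of $r$ to
reach exactly $r^2$ edges. The stubs then have total length
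$r^2-M\le L$, so each fits into its subdivided pendant edge. Finally,
(E1) holds because $L\ge4r$.
\qed\end{proof}

A graph class $\cG$ is \emph{monotone} if it is closed under subgraphs.
It has \emph{constructible walls} if some algorithm, given $t\ge2$,
outputs in time polynomial in $t$ a subdivision of $W_t$ that belongs to
$\cG$. We can now prove our second main result.

\begin{theorem}\label{thm:walls}
Let $\cG$ be a monotone class with constructible walls. Then \modul\ is
strongly NP-complete on the connected subcubic planar graphs in $\cG$.
\end{theorem}
\begin{proof}
The constructed subdivisions of $W_t$ have at most $t^c$ vertices for
some constant $c$. Given $H$, build the frame $F$, take $t$ from
Lemma~\ref{lem:balanced}, and construct a subdivision of $W_t$ in $\cG$.
Lemmas~\ref{lem:balanced} and~\ref{lem:tune} yield a subgraph $G$ that is
an $r$-encoding of $H$ with $m=r^2$. It is connected, subcubic and
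planar, and it lies in $\cG$. Let $K=1-\kappa/m$, a fraction of
polynomially bounded integers. Then $\Q(\cl)\ge K$ is equivalent to
$\cost_r(\cl)\le\kappa$, and Lemmas~\ref{lem:conn}--\ref{lem:no} apply.
\qed\end{proof}

For example, for every fixed $\varepsilon>0$ the theorem covers the
subcubic bipartite planar graphs of girth at least $n^{1-\varepsilon}$.

To classify graph classes we need two more facts. First, \modul\ can be
solved in time $n^{O(k)}$ on graphs of treewidth $k$, by the dynamic
program of Meeks and Skerman~\cite[Theorem~2.3]{ms}; the tree
decomposition can be computed within the same bound~\cite{acp}. Second,
Chekuri and Chuzhoy~\cite{cc} proved that treewidth $k$ forces a grid
minor of side $\Omega(k^\eta)$ for an absolute constant $\eta>0$. Thus a
treewidth polynomial in $t$ forces a subdivision of $W_t$. The first
consequence follows by standard arguments, which are collected by
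Johnson et al.~\cite{j}.

\begin{corollary}\label{cor:dich}
Let $\cG$ be closed under topological minors (for instance,
minor-closed), or defined by finitely many forbidden subgraphs. Then
\modul\ on $\cG$ is solvable in polynomial time if $\cG$ has bounded
treewidth, and NP-complete otherwise.
\end{corollary}
\begin{proof}
The bounded case is the result of~\cite{ms}. Otherwise $\cG$, being
monotone, contains a subdivision of every wall. If it is closed under
topological minors, it contains the walls themselves. If it is defined
by forbidden subgraphs with at most $p$ vertices, subdivide each edge of
$W_t$ exactly $p$ times. Any subgraph of the result with at most $p$
vertices is a disjoint union of paths and subdivided claws. Such a graph
occurs in every subdivision of a sufficiently large wall, so it is not
forbidden. In both cases $\cG$ has constructible walls.
\qed\end{proof}

An arbitrary monotone class need not even be decidable, so for the
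general statement we use \emph{non-uniform} reductions, that is,
many-one reductions computed by circuits of polynomial size. Call $\cG$
\emph{wide} if there is a constant $c$ such that, for every $t\ge2$,
some graph in $\cG$ has treewidth at least $t$ and at most $t^c$
vertices.

\begin{corollary}\label{cor:wide}
Let $\cG$ be monotone. If $\cG$ is wide, then \modul\ on $\cG$ is NP-hard
under non-uniform reductions. The converse holds provided that, for some
$\delta>0$ and all large $\ell$, deciding \textsc{3-Sat} on inputs of
length $\ell$ requires circuits of size at least $2^{\ell^\delta}$.
\end{corollary}
\begin{proof}
By~\cite{cc}, a wide monotone class contains a subdivision of $W_t$ with
$t^{O(1)}$ vertices for every $t$. We supply these subdivisions, for the
polynomially many relevant values of $t$, as advice to the reduction of
Theorem~\ref{thm:walls}.

Conversely, suppose that a non-uniform reduction maps the formulas of
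length $\ell$ to graphs in $\cG$ with at most $\ell^a$ vertices. If all
these graphs have treewidth at most $\ell^{\delta/2}$, the dynamic
program gives circuits of size $2^{O(\ell^{\delta/2}\log\ell)}$ for
length $\ell$. For large $\ell$ this contradicts the assumption. So for
every large $\ell$ the class contains a graph with at most $\ell^a$
vertices and treewidth above $\ell^{\delta/2}$, and it is wide.
\qed\end{proof}

\section{Conclusion}

The hardness of modularity maximization depends neither on dense
subgraphs nor on uneven degrees. It persists on 3-connected cubic
bipartite planar graphs, whereas graphs of maximum degree two have
bounded treewidth and are easy. Among subgraph-closed classes,
Corollaries~\ref{cor:dich} and~\ref{cor:wide} identify large treewidth
as the source of NP-hardness. Only the converse in
Corollary~\ref{cor:wide} rests on an unproved assumption.

Our results concern exact optimization, and we have not tried to keep
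the polynomials in the reductions small. It remains open how far the
running time $2^{O(\sqrt n\log n)}$, which the treewidth algorithm gives
on planar graphs, can be improved. Another question is the
classification of classes closed only under induced subgraphs, where
complete graphs show that treewidth cannot be the criterion.

\end{document}
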